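# The slowest loss of information under coarse-graining: finite-state block spins

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fisher metric is expected to contract along irrelevant directions at a rate set by renormalization group exponents. We ask how much of this is independent of the coarse-graining. We consider all iterated block-spin transformations of a translation-invariant, finite-range Gibbs measure that use $q$ states per spin and bounded, possibly overlapping, windows. Their rules may be random and may vary with level and position. Take a nontrivial local perturbation with a finite fourth moment, whose sensitivity to distant boundaries corresponds to an exponent $\lambda<d/2$. We prove that every such transformation contracts its metric at least as fast as a power of the scale, and that the power can be very small however negative $\lambda$ is. For scale factor $s$ and windows of $r^d$ blocks with $r<s$, the smallest power is $q^{-2r^d}$ for large $q$, up to logarithmic factors. For two-state spins and large windows, it is exponentially small in the window volume.

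---

A coarse description of a system forgets most of its microscopic parameters, and the renormalization group (RG) ranks them by how quickly their effects fade. The same system can, however, be coarse-grained in many ways. An explanation of universality by information loss should say which losses are forced by coarse-graining and which belong to one chosen rule.

Here we answer this for local rules with finitely many states. Information is measured by the Fisher metric. If a parameter has score $\Phi$, the derivative of the microscopic log-likelihood, then data $Y$ carry the information

$$\big\|\mathbb E[\Phi\mid Y]\big\|^2, \tag{1}$$

where $\|\cdot\|$ is the $L^2$ norm. Revealing more data can only increase (1).

Our starting point is the work of Raju, Machta and Sethna [1], which follows Machta *et al.* [2]; see also [3]. They argue that the singular part of the metric is preserved, while at scale $b$ the analytic part falls as $b^{-(d-2\lambda)}$ along a direction with RG exponent $\lambda$. As noted in [2], the analytic part should dominate whenever $\lambda<d/2$. Ref. [1] proposes using non-contraction to recognize relevant directions under general coarsening procedures. There are two obstacles to such generality. Redundant operators have exponents that depend on the transformation [4], and a renormalized Hamiltonian need not exist [5].

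The closest rigorous results concern trees. Boppana bounded the amplification of a coin's bias by Boolean formulas [6]. Kanoria and Montanari studied error probabilities when independent signals are merged using a finite alphabet [7]. Jain, Koehler, Liu and Mossel showed that $q$-state messages miss the tree reconstruction threshold by a margin between two powers of $q$ [8]. We borrow their observation that a nearly Gaussian score cannot be carried by a few values. These arguments use the independence, or conditional independence, of subtrees. Overlapping windows and lattice interactions both destroy it.

In this letter we prove that contraction is nevertheless unavoidable, without using a renormalized Hamiltonian. We then construct transformations that nearly attain the bound. Overlap changes the answer, because neighboring block spins can hold the digits of one number, as in carry-free arithmetic [9]. We first set up the problem, then treat independent variables such as the steps of a diffusing particle, and finally pass to interacting systems.

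Let $\sigma$ have a translation-invariant Gibbs distribution on $\mathbb Z^d$ with interactions of range $R$. Intervals denote sets of integers, and distances use the maximum norm. Let $\phi$ be a function of the spins in $[0,R]^d$, with mean zero and finite fourth moment, and let $\phi_x$ be its translates. Changing the corresponding coupling in a box gives the score $\Phi_L=\sum_{x\in[0,L)^d}\phi_x$.

Fix integers $s\ge2$, $w\ge s$ and $q\ge2$, and put $B=s^d$. A *scheme* consists of $q$-valued variables $Y^{(n)}_y$, for $n\ge0$ and $y\in\mathbb Z^d$. The read-out $Y^{(0)}_y$ is a function of the spins in $ay+[0,aw)^d$, for some fixed integer $a$. Each later $Y^{(n)}_y$ is a function of the $Y^{(n-1)}_x$ with $x\in sy+[0,w)^d$. Every function may depend on $n$ and $y$, and may use its own independent random number. Decimation of finite-state spins, majority rule and Kadanoff's stochastic rule are examples. The metric per site at scale $b=as^n$ is

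$$g(b)=\limsup_{L\to\infty}L^{-d}\big\|\mathbb E[\Phi_L\mid Y^{(n)}]\big\|^2 . \tag{2}$$

To define an exponent without choosing a scheme, let $\mathcal F_\ell$ denote the spins outside $[-\ell,\ell]^d$. We say that $\phi$ has *exponent at most* $\lambda$ if

$$\big\|\mathbb E[\phi\mid\mathcal F_\ell]\big\|\le C\ell^{\lambda-d}\qquad(\ell\ge R). \tag{3}$$

This is the boundary influence expected for an operator of scaling dimension $d-\lambda$. We call $\phi$ *nontrivial* if $\sum_{x\in[-R,0]^d}\phi_x$ is not determined by the spins other than $\sigma_0$. This means that the perturbation changes the conditional law of a spin. The overlap of the windows enters through

$$m_-=\Big\lfloor\frac ws\Big\rfloor^d,\qquad m_+=\Big\lfloor\frac{w-1}{s-1}\Big\rfloor^d .$$

**Theorem 1.** *If $\phi$ satisfies (3) with $\lambda<d/2$, then every scheme has $g(b)=O(b^{-\gamma})$, where*

$$\gamma=\frac{c\,q^{-2m_+}}{m_+^2\log q} \tag{4}$$

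*and $c>0$ depends only on $d$, $s$ and $\lambda$.*

**Theorem 2.** *Let $\phi$ be nontrivial; (3) is not required. In each case below there is a scheme with $\inf_b b^{\gamma}g(b)>0$.*

*(i) For $q\ge q_0(d,s,w)$, one can take $\gamma=C(d,s,w)\,q^{-2m_-}(\log q)^3$. The rules are periodic in level and position.*

*(ii) For $w=s$ and large $q$, one can take $\gamma=C/q$, with one translation-invariant rule repeated at every level after the read-out.*

*(iii) For $q=2$ and $w\ge w_0(d,s)$, one can take $\gamma=\exp[-c(d,s)\,w^d]$.*

Suppose both hypotheses hold, and let $\gamma_*$ be the infimum over schemes of $\limsup_b[-\log g(b)/\log b]$. If $w=rs$ for an integer $r<s$, then $m_-=m_+=r^d$. For large $q$ the theorems then give

$$\frac{c\,q^{-2r^d}}{\log q}\le\gamma_*\le C\,q^{-2r^d}(\log q)^3 . \tag{5}$$

For $q=2$ and large $w$ they give $e^{-Cw^d}\le\gamma_*\le e^{-cw^d}$.

We begin with independent variables. Call a random variable $U$ *admissible* if $\mathbb EU=0$, $\mathbb EU^2\le1$ and $\mathbb EU^4\le16$. A sum of $N$ independent admissible variables has fourth moment at most $3N^2+13N$, so it is admissible after division by $\sqrt N$.

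Let $S$ be such a normalized sum, and let $D$ be any random variable with at most $\nu$ values. We claim that

$$\|\mathbb E[S\mid D]\|^2\le1-\frac1{128\nu^2}\qquad\text{if }N\ge10^4\nu^2 . \tag{6}$$

This is clear if $\operatorname{Var}S\le1/2$. Otherwise we use the Berry–Esseen inequality [10]. It says that the distribution function of $S$ differs from that of a centered Gaussian of equal variance by at most $\sum\mathbb E|U_i|^3/(\sum\mathbb EU_i^2)^{3/2}$. Since $\mathbb E|U_i|^3\le4$, this is at most $12/\sqrt N$. An interval of length $1/(4\nu)$ therefore has probability at most $1/(4\nu)+24/\sqrt N\le1/(2\nu)$. With probability at least $1/2$, $S$ is farther than $1/(8\nu)$ from all the values of $\mathbb E[S\mid D]$. This proves (6).

To iterate this loss we need a class of systems closed under blocking and conditioning. A *network* has independent inputs $\omega_x$, $x\in\mathbb Z^d$, with arbitrary laws. Its variables $Y_y^{(0)}$ are arbitrary functions of the inputs in $y+[0,w]^d$. Its later levels follow deterministic $q$-valued rules with the windows of a scheme.

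Put $\kappa=(w-1)/(s-1)$. By induction, $Y^{(k)}_y$ depends only on the inputs in

$$s^ky+[0,w_k]^d,\qquad w_k=\kappa(s^k-1)+w\le ws^k . \tag{7}$$

Thus grouping the inputs into cubes of side $s^k$, and calling level $k$ the new level zero, gives another network.

Write $U_\Lambda=\sum_{x\in\Lambda}U_x$, and define

$$\Gamma_n=\sup\,|\Lambda|^{-1/2}\big\|\mathbb E[U_\Lambda\mid Y^{(n)}]\big\| .$$

The supremum is over networks, admissible $U_x=U_x(\omega_x)$, and finite unions $\Lambda$ of cubes $s^nz+[0,s^n)^d$. The sequence $\Gamma_n$ is nonincreasing and at most one.

**Proposition.** *With $m=m_+$, we have $\Gamma_n\le2s^{-\gamma_0n}$ for some $\gamma_0\le 1$ satisfying $\gamma_0\ge c(d,s)\,q^{-2m}/(m^2\log q)$.*

*Proof.* Set $\epsilon=[128(2s)^dm\,q^{2m}]^{-1}$. Choose the least $k$ with $s^{k-2}\ge w$ and $s^{(k-1)d}\ge10^4q^{2m}$. Then choose the least $h$ with $M:=s^{h-k}\ge16dw/\epsilon^2$. Since $w\le2sm$, we have $h\le C(d,s)\,m\log q$. We will show that

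$$\Gamma_{n+h}\le(1-\epsilon/4)\,\Gamma_n , \tag{8}$$

which gives the proposition with $\gamma_0=\epsilon/(4h\log s)$.

Divide the lattice into cells $P=s^hz+[0,s^h)^d$, with cores $P^\circ=s^hz+[0,s^h-ws^k)^d$. By (7), no level-$k$ variable depends on two cores. For $\Lambda$ as in the definition of $\Gamma_{n+h}$, split the score as

$$U_\Lambda=\sum_{P\subset\Lambda}U_{P^\circ}+\sum_{P\subset\Lambda}U_{P\setminus P^\circ}. \tag{9}$$

The margin $P\setminus P^\circ$ fills at most a fraction $dw/M\le\epsilon^2/16$ of $P$. Treat each cell as one input. Normalized margin sums are admissible, so the projection of the second sum in (9) onto $Y^{(n+h)}$ has norm at most $(\epsilon/4)\Gamma_n|\Lambda|^{1/2}$.

For the first sum, reveal all margin inputs and work conditionally on them. Each level-$k$ variable is now a function of one core. Hence $X_P=\mathbb E[U_{P^\circ}\mid Y^{(k)}]$ is a centered function of the inputs in $P^\circ$. Replacing $U_{P^\circ}$ by $X_P$ does not change the projection onto $Y^{(n+h)}$. We next show that

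$$\mathbb EX_P^2\le(1-\epsilon)|P| . \tag{10}$$

Consider the test cubes $T_v=s^kv+[s^k-s^{k-1},s^k)^d$. The fractional part of $\kappa$ is at most $1-1/(s-1)$, so our choice of $k$ gives

$$s^k(\kappa-\lfloor\kappa\rfloor)+w<s^k-s^{k-1}.$$

By (7), $T_v$ is therefore seen only by the $m$ level-$k$ variables with $y\in v-[0,\lfloor\kappa\rfloor)^d$. Keep the test cubes inside $P^\circ$ with $v\in\lfloor\kappa\rfloor\mathbb Z^d$. No level-$k$ variable sees two of them. Since $M\ge4w$, there are at least $M^d/(2^dm)$ of them, and they fill at least a fraction $1/[(2s)^dm]$ of $P$.

To bound $\mathbb EX_P^2$, reveal also every input outside these test cubes. The projection of $U_{P^\circ}$ becomes an orthogonal sum. Each revealed site of the core contributes at most one to its squared norm. Each test cube $T$ is observed through at most $q^m$ values, so by (6) it contributes at most $|T|(1-q^{-2m}/128)$. This proves (10). The extra revelation is used only for this estimate.

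Jensen's inequality gives $\mathbb EX_P^4\le4|P|^2$, so $X_P/\sqrt{(1-\epsilon)|P|}$ is admissible. Treating cores as inputs, the projection of the first sum in (9) has norm at most $\sqrt{1-\epsilon}\,\Gamma_n|\Lambda|^{1/2}$. Adding the two bounds gives (8). ∎

We now ask how much can be saved. Let level zero consist of independent fair signs $\xi_x$, and let the parameter be their bias, with score $\sum\xi_x$. We construct the three schemes of Theorem 2 for these coins. *Rounding* $u$ means replacing it by $\lfloor u+\zeta\rfloor$, with a fresh random number $\zeta$ uniform between 0 and 1. This is unbiased and monotone. *Clipping at $J$* means replacing $u$ by $\max(-J,\min(u,J))$.

*Construction (ii).* Let $J=\lfloor(q-1)/2\rfloor$, and choose $\rho$ with $1/J\le1-\rho\le2/J$. Each parent forms $\rho B^{-1/2}\sum Y_i$ from its $B$ children, clips at $J$, and rounds. A related averaging rule appears in [7].

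All variables are symmetric. Their variances obey $v_{n+1}\le\rho^2v_n+1/4$, so $v_n\le J$. Let $\Delta_n$ be the change in the mean of a level-$n$ variable when one coin below it is switched from $-1$ to $1$.

The child above that coin contributes a number $u$ with $|u|\le J/\sqrt2$. The other children contribute an independent variable of variance at most $J$. By Chebyshev's inequality, the expected clipped sum has slope at least $1-16/J$ in $u$. Switching the coin increases $u$ monotonically, so

$$\Delta_{n+1}\ge\rho B^{-1/2}(1-16/J)\,\Delta_n,\qquad\Delta_0=2 .$$

The covariance of a level-$n$ variable with the score is $B^n\Delta_n/2$. By Cauchy–Schwarz, the information per coin is at least

$$\frac{(B^n\Delta_n/2)^2}{B^nv_n}\ge\frac1J\Big(1-\frac{18}J\Big)^{2n}. \tag{11}$$

*Construction (iii).* Put $k=\lfloor w/2s\rfloor$ and group the binary spins into cubes $kz+[0,k)^d$. Every site of group $z$ sees all $B$ old groups with indices in $s(z+\mathbf 1)+[0,s)^d$. The groups can therefore run construction (ii).

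Choose $\rho B^{-1/2}$ to be a dyadic rational with denominator at most $2J\sqrt B$. Rounding then needs only $\log_2J+O(1)$ random bits. Each group stores its integer, as a sign and a magnitude, together with this many fresh bits. All sites of a parent group use the bits of its first child, so they round consistently. At level zero, a group uses one coin as its sign, constants for the magnitude, and independent noise for the fresh bits. We can take $\log_2J=k^d/2-O(1)$, and (11) gives the stated exponent.

*Construction (i).* Put $r=\lfloor w/s\rfloor$ and $m=r^d$. Constants here depend only on $d,s,w$. We build a cycle of about $q^{2m}/(\log q)^3$ levels which turns fair coins into new fair coins and keeps a fixed fraction of their information.

Give each site a type $t\in\{1,\dots,m\}$ according to its residue modulo $r$, with type 1 on $r\mathbb Z^d$. A site $y$ sees the old blocks $sz+[0,s)^d$ with $z\in y+[0,r)^d$, and uses only these. Each block is thus used by exactly one site of each type.

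Let $p=\lfloor(q-1)/2m\rfloor$. A site of type $t$ stores an integer $Y_y$, whose *value* is $p^{1-t}Y_y$. For a large constant $K$ and a small constant $c_0$, put

$$G=K\log q,\qquad A=c_0\,qG^{-3/2},\qquad J=\lceil A\sqrt G\rceil .$$

Let $k$ be the least integer with $B^{k/2}\ge G$. At level zero, site $x$ is assigned the value $A\xi_x$.

To make a step, let $\tau_z$ be $B^{-1/2}$ times the total value in block $z$. Expand it in base $p$:

$$\tau_z=\sum_{t=1}^m p^{1-t}e_t(z).$$

The digits have the sign of $\tau_z$, all but the last are integers, and $|e_t|<p$ for $t\ge2$. A site $y$ of type $t$ stores $\sum_{z\in y+[0,r)^d}e_t(z)$, rounded if $t=m$. At every $k$th level, the sites of type 1 are then clipped at $J$.

For $t\ge2$ we have $|Y_y|\le mp$, so these sites need at most $q$ states. To control type 1, let $S_D$ be the total value in a tile $D=rz+[0,r)^d$. Above level zero, $S_D$ differs by $O(1)$ from the type-1 integer in $D$. Each tile has $B$ child tiles $D'$, and

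$$S_D=B^{-1/2}\sum_{D'}S_{D'}+F_D+N_D+Z_D . \tag{12}$$

Here $F_D$ is the net value of the digits sent into $D$ across its boundary, $N_D$ is the rounding error, and $Z_D$ is the clipping error. Type-1 digits never leave their tile, so each transfer in $F_D$ has size at most one. Also $|N_D|\le p^{1-m}$.

Just after a clipping, and at level zero, $|S_D|\le2J$ for large $q$. Over the next $k$ levels, (12) bounds the type-1 integers by $CB^{k/2}J\le C'c_0q$. They therefore fit into $q$ states if $c_0$ is small.

Let $D$ be at level $j$, and let $\Sigma_D$ be $B^{-j/2}$ times the sum of the $mB^j$ coins below it. Iterate (12) down to level zero. Every error is centered, by symmetry under reversing all coins and replacing each $\zeta$ by $1-\zeta$. Errors on a single level are independent beyond a bounded distance. The three kinds of error contribute as follows.

- Transfers at level $i$ cancel, except for $O(s^{(j-i)(d-1)})$ boundary terms. With the weight $B^{-(j-i)/2}$, they have norm $O(s^{-(j-i)/2})$, which is summable over $i$.
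- Rounding errors are martingale differences. Together they have norm at most $p^{1-m}\sqrt j$.
- Clipping errors at level $i$ contribute norm at most $Cz_i$, where $z_i$ is the norm of one such error.

Thus

$$\|S_D-A\Sigma_D\|\le C+p^{1-m}\sqrt j+C\sum_{i\le j}z_i . \tag{13}$$

Set $n_0=\lfloor(\delta Ap^{m-1})^2\rfloor\le q^{2m}$, with $\delta$ a small constant. We show by induction that $z_i\le q^{-2m}$ for $i\le n_0$. Suppose this holds through a level $j$ divisible by $k$. Then (13) gives $\|S_D\|\le CA$ at that level.

Just before the next clipping, a type-1 integer equals $B^{-k/2}\sum S_{D'}+O(G)$, the sum running over its $B^k$ descendant tiles at level $j$. Split this sum into boundedly many sums of independent terms. Each term has size at most $2J/G$, and each sum has variance at most $CJ^2/G$. Bernstein's inequality says that a sum of independent centered terms, each bounded by $H$ and with total variance $v$, exceeds $u$ in absolute value with probability at most $2\exp[-u^2/(2v+2Hu/3)]$.

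Clipping therefore acts with probability at most $Ce^{-cG}$, where $c$ and $C$ do not depend on $K$. The clipping error is at most $q$, so $z_{j+k}\le Cqe^{-cG/2}$. This is at most $q^{-2m}$ if $K$ is large, which completes the induction.

By (13), a type-1 integer $Y$ at level $n_0$ satisfies $\|Y/A-\Sigma_D\|\le2\delta$ for large $q$. From it draw a sign $\xi'$ with conditional mean $\tanh(Y/A)$. This sign is fair and depends on at most $CB^{n_0}$ coins. Since $\tanh$ is 1-Lipschitz,

$$\eta':=\sum_x\mathbb E[\xi'\xi_x]\ge B^{n_0/2}\big(\mathbb E[\Sigma_D\tanh\Sigma_D]-C\delta\big)\ge cB^{n_0/2}.$$

The last inequality holds for small $\delta$, because $\mathbb E\Sigma_D^2=m$ and $\mathbb E\Sigma_D^4\le3m^2$.

Finally choose the least $k'$ with $s^{k'}\ge3w$. Over $k'$ more levels, copy to each site $y$ the sign drawn from the type-1 site in $s^{k'}y+[0,r)^d$. These signs depend on disjoint sets of coins and random numbers. They are therefore independent fair coins, and the score projects onto $\eta'\sum\xi'_y$, up to boundary terms.

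The cycle keeps a fraction $\eta'^2B^{-n_0-k'}\ge c_1>0$ of the information. We repeat it. Information is nonincreasing in the level, so the decay exponent is at most $C/n_0\le Cq^{-2m}(\log q)^3$.

We now turn to interacting systems. Both theorems follow by finding independent variables inside the Gibbs measure.

*Proof of Theorem 2.* Let $\mathbb E_0$ denote expectation given all spins except $\sigma_0$. Define

$$V=(1-\mathbb E_0)\sum_{x\in[-R,0]^d}\phi_x,\qquad f=\tfrac12(1-\mathbb E_0)\operatorname{sign}V .$$

Then $f$ depends only on the spins in $[-R,R]^d$, with $|f|\le1$ and $\mathbb E_0f=0$. Nontriviality gives $\eta:=\mathbb E[Vf]=\tfrac12\mathbb E|V|>0$.

Take $a=2R+1$. In each cell of side $a$, read out a sign $\xi_y$ whose conditional mean is the translate of $f$ to the center of the cell. Averaging over one central spin shows that every nonempty product of distinct $\xi_y$ has mean zero. The $\xi_y$ are thus independent fair coins.

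The same averaging shows that $\phi_x$ is orthogonal to such a product unless $x+[0,R]^d$ contains all the centers involved. It contains at most one center. Hence $\mathbb E[\Phi_L\mid\xi]=\eta\sum\xi_y$, summed over cells in the box, up to boundary terms of squared norm $O(L^{d-1})$. The three constructions now apply, with the information per site multiplied by $\eta^2a^{-d}$. ∎

*Proof of Theorem 1.* Divide the lattice into cubes $Q$ of side $\ell=as^i$, with $i\le n$. The interior of $Q$ consists of its sites farther than $R$ from its complement. Let $\mathcal W$ denote all the remaining spins, the *walls*, and put

$$W(\ell)=\limsup_{L\to\infty}L^{-d}\|\mathbb E[\Phi_L\mid\mathcal W]\|^2 .$$

Reveal the walls and all random numbers used by the scheme. By the Markov property the interiors are then independent. By (7) they are the inputs of a network whose level zero is $Y^{(i)}$. Moreover

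$$\Phi_L-\mathbb E[\Phi_L\mid\mathcal W]=\sum_QV_Q ,$$

where $V_Q$ is the conditionally centered sum of the terms that meet the interior of $Q$. There are at most $\ell^d$ such terms, so $\mathbb EV_Q^4\le C\ell^{4d}$.

Fix $t>0$, and call $Q$ good if $\mathbb E[V_Q^4\mid\mathcal W]\le t^4$. For good cubes $V_Q/t$ is conditionally admissible, so the proposition applies to their sum. The terms from the other cubes are orthogonal, and $\mathbb E[V_Q^2;\,Q\text{ not good}]\le t^{-2}\mathbb EV_Q^4$. Hence

$$g(b)\le W(\ell)+2\ell^{-d}\big(t^2\Gamma_{n-i}^2+C\ell^{4d}t^{-2}\big).$$

Taking $t^2=\ell^{2d}(b/\ell)^{\gamma_0}$ gives

$$g(b)\le W(\ell)+C\ell^d(\ell/b)^{\gamma_0}. \tag{14}$$

We have not yet used (3). It bounds $W$ through a martingale decomposition of the kind introduced by Gordin [11]. Let $\ell_j=2^jR$, and set

$$\psi^0=\phi-\mathbb E[\phi\mid\mathcal F_{\ell_0}],\qquad\psi^j=\mathbb E[\phi\mid\mathcal F_{\ell_{j-1}}]-\mathbb E[\phi\mid\mathcal F_{\ell_j}]\quad(j\ge1).$$

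Then $\phi=\sum_j\psi^j$ in $L^2$, with $\|\psi^j\|\le C\ell_j^{\lambda-d}$ and $\mathbb E[\psi^j\mid\mathcal F_{\ell_j}]=0$. By the Markov property, $\psi^j$ depends only on spins in $[-2\ell_j,2\ell_j]^d$. Its translates $\psi^j_x$ are therefore orthogonal when they are more than $3\ell_j$ apart.

Also $\mathbb E[\psi_x^j\mid\mathcal W]=0$ unless $x$ is within $\ell_j$ of a wall. Put $\alpha=\frac12\min(1,d-2\lambda)$. For $L\ge\ell$, such sites fill at most a fraction $C\min(1,\ell_j/\ell)\le C(\ell_j/\ell)^\alpha$ of the box. Consequently

$$W(\ell)^{1/2}\le C\sum_j\big[(\ell_j/\ell)^\alpha\,\ell_j^{2\lambda-d}\big]^{1/2}\le C\ell^{-\alpha/2}.$$

Choosing $i=\lfloor n\gamma_0/(d+2)\rfloor$ in (14) gives $g(b)=O(b^{-\alpha\gamma_0/(d+2)})$, which is (4). ∎

Condition (3) holds with $\lambda<d/2$ in several standard settings. For independent steps its left side vanishes, so all the Hermite directions of the diffusion model in [1] are covered. This includes the drift, which survives there because positions are recorded with unlimited precision. The condition also holds for every local perturbation of the nearest-neighbor Ising ferromagnet above its critical temperature, where boundary influence decays exponentially [12].

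A critical example is the massless Gaussian field $\varphi$ in $d\ge3$, with the Wick power $\phi={:}(\varphi_{e_1}-\varphi_0)^\mu{:}$ and $\mu\ge2$. Its conditional mean is the Wick power of $u=\mathbb E[\varphi_{e_1}-\varphi_0\mid\mathcal F_\ell]$, which has norm $\sqrt{\mu!}\,\|u\|^\mu$. The covariance of the field $\mathbb E[\varphi\mid\mathcal F_\ell]$ is harmonic in each argument and is $O(\ell^{2-d})$ in the middle half of the box. Two gradient estimates give $\|u\|^2=O(\ell^{-d})$. Thus (3) holds with the usual RG exponent $\lambda=d(1-\mu/2)$. The scaling argument predicts the power $d(\mu-1)$, but (5) holds for every $\mu\ge2$.

In summary, under (3) with $\lambda<d/2$, the contraction described in [1] is forced for every local finite-state scheme. Its rate is not fixed by the exponent of the perturbation. If the decay is written as $b^{-(d-2\lambda_{\rm eff})}$, larger alphabets or windows bring $\lambda_{\rm eff}$ arbitrarily close to $d/2$, but no scheme reaches it. Slow decay does not require giving up the usual block spins. Any of our schemes can be run alongside majority rule at the price of doubling $q$. Even without (3), equation (14) shows that the information surviving as $b\to\infty$ is at most that carried by arbitrarily widely spaced walls.

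Some restrictions remain. We have not verified (3) for general irrelevant operators at a non-Gaussian critical point, and we prove no preservation theorem for $\lambda\ge d/2$. The powers of $q$ in the two theorems agree only when $m_-=m_+$. The slow schemes are stochastic and are tuned to one point and one direction of the model manifold. The nearly optimal scheme varies with level and position, and we do not know whether a single translation-invariant rule can match it when windows overlap.

These results bear on the use of the metric to classify parameters when no RG flow is known. Under a local finite-state scheme, a direction that fails to contract must be sensitive to distant boundaries, in the sense that (3) fails for every $\lambda<d/2$. Slow contraction alone does not show this. One cycle of construction (i) keeps a fixed amount of information per site about any nontrivial direction for a number of steps of order $q^{2m_-}/(\log q)^3$.
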